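# On a Short Proof of Exact Sparse Recovery with *A Priori* Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note revisits the theorem of *Divorra Escoda, Granai and Vandergheynst* [1], according to which a bound on the Weighted Babel function guarantees exact recovery by Weighted Basis Pursuit and by weighted greedy algorithms. We derive the whole statement, including the Exact Recovery Condition, from one estimate on a bounded combination of the correct atoms. The estimate is familiar from the analysis of greedy selection. We observe that the other conclusions follow by putting signs in place of its coefficients. No matrix is inverted, and no series, operator norm or eigenvalue bound is needed. The rate of convergence in [1] follows from the same estimate.

**Index Terms**

Sparse Representations, Weighted Basis Pursuit, Weighted Matching Pursuit, Cumulative Coherence, Exact Recovery Condition.

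## I. Introduction

Let $\mathcal{D}=\{g_i\}_{i\in\Omega}$ be a dictionary of $d$ unit vectors in $\mathbb{R}^n$, with synthesis matrix $D$. We consider a signal

$$f=D\mathbf{b}=\sum_{\gamma\in\Gamma}b_\gamma g_\gamma,\qquad 1\le|\Gamma|\le m<d, \tag{1}$$

where $\mathbf{b}\in\mathbb{R}^\Omega$ vanishes outside $\Gamma$, and ask whether $\mathbf{b}$ can be retrieved from $f$.

Basis Pursuit (BP), Matching Pursuit (MP) and Orthogonal Matching Pursuit (OMP) all identify correct atoms when the dictionary is sufficiently incoherent [2], [3]. In [1], each atom is given a weight expressing prior confidence in it. The main result there, Theorem 4, shows that incoherence is then required only in a weighted sense.

The contributions of this note are:

- A self-contained proof of that theorem, with unchanged hypotheses and constants, consisting of one estimate and three substitutions.
- A less restrictive sufficient condition, depending on $\Gamma$, which the same proof yields.
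- A derivation of the rate of convergence [1, Theorem 5] without singular values.

With all weights equal to one, the argument also proves the corresponding results of [2], [3].

## II. Earlier Proofs of Exact Recovery

The theorem has three conclusions: recovery by $\ell_1$ minimization, the *Exact Recovery Condition* (ERC), and correct greedy selection.

The proof in [1] follows *Tropp* [2]. It obtains the ERC by expanding an inverse Gram matrix in a Neumann series. Greedy selection is deduced from the ERC by duality of operator norms. Recovery by $\ell_1$ minimization is deduced from a strict operator norm inequality and a distinction of cases.

The simplest treatment we know is the unweighted one of *Foucart and Rauhut* [4], which adapts readily to weights. It uses a separate argument for each conclusion:

- For OMP, the largest coefficient of the residual is isolated [4, Theorem 5.14], and linear independence is taken from Geršgorin's theorem.
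- For BP, a second coherence computation bounds each coordinate of a null vector and rearranges the resulting double sums [4, Theorem 5.15]. The recent exposition [5, Theorem 5.10] also proceeds through the null space.
- The ERC is related to the success of OMP by duality of operator norms [4, Remark 3.6].

Another short proof, by *Wang and Shim* [6], concerns only OMP and assumes the more restrictive mutual coherence condition.

Our proof keeps only the largest coefficient estimate, Eq. (10) below. This estimate is not new. It is the weighted form of the one in [4, Theorem 5.14], and its lower bound is the classical argument for diagonally dominant matrices [7]. The simplification is to apply it to sign vectors as well. It then does the work of the double sum computation, gives the ERC in one line, and leaves no independence statement to be proved separately.

Testing against a vector built from signs goes back to the dual certificate of *Fuchs* [8], whose relation to the ERC is discussed by *Plumbley* [9]. Inexact certificates are due to *Gross* [10]; see also *Candès and Plan* [11]. Those certificates interpolate the signs of the signal, exactly or approximately. Here we use the signs of the *error*, for which a plain signed sum of atoms suffices.

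## III. Including *A Priori* Information: Weights and Algorithms

Let $W$ be the diagonal matrix of weights $w_i\in(0,1]$. A subscript $\Gamma$ or $\overline{\Gamma}=\Omega\setminus\Gamma$ denotes restriction to these indices. We write

$$a_i\triangleq w_ig_i,\qquad V\triangleq \operatorname{span}(g_\gamma,\ \gamma\in\Gamma),\qquad \epsilon_{max}\triangleq\max_{\gamma\in\Gamma}\,(1-w_\gamma^2).$$

***Definition** 1: ([1])* For $0\le p<d$, the *Weighted Babel* function is

$$\mu_1^w(p)\triangleq\max_{|\Lambda|=p}\ \max_{i\in\Omega\setminus\Lambda}\ \sum_{\lambda\in\Lambda}|\langle a_\lambda,a_i\rangle|. \tag{2}$$

Since its terms are nonnegative, $\mu_1^w(p)$ also bounds such sums over fewer than $p$ indices. Throughout, we abbreviate

$$\mu\triangleq\mu_1^w(m),\qquad \delta\triangleq 1-\epsilon_{max}-\mu_1^w(m-1). \tag{3}$$

### *A. Weighted Greedy Algorithms*

Fix $\alpha\in(0,1]$ and set $r_0=f$. As long as $r_k\ne0$, Weighted-*Weak*($\alpha$) MP and OMP select any index $i_k$ with

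$$|\langle r_k,a_{i_k}\rangle|\ge\alpha\max_{i\in\Omega}|\langle r_k,a_i\rangle|. \tag{4}$$

We call $|\langle r_k,a_i\rangle|$ the *score* of $i$. MP then sets $r_{k+1}=r_k-\langle r_k,g_{i_k}\rangle g_{i_k}$. OMP obtains $r_{k+1}$ by subtracting from $f$ its orthogonal projection on $\operatorname{span}(g_{i_0},\dots,g_{i_k})$.

### *B. Weighted Basis Pursuit*

Weighted Basis Pursuit (WBP) is the problem

$$\min_{\mathbf{b}'}\|W^{-1}\mathbf{b}'\|_1\quad\text{s.t.}\quad D\mathbf{b}'=f. \tag{5}$$

## IV. Exact Recovery by Weighted Greedy and BP Algorithms

### *A. The Sufficient Condition and Its Proof*

***Theorem** 1: (Divorra Escoda, Granai and Vandergheynst [1, Theorem 4])* Let $f$ be as in (1), and suppose that

$$\mu_1^w(m)+\mu_1^w(m-1)<1-\epsilon_{max}. \tag{6}$$

Then $\mathbf{b}$ is the unique solution of WBP, and the ERC holds:

$$\max_{i\notin\Gamma}\left\|(D_\Gamma W_\Gamma)^+g_i\,w_i\right\|_1<1, \tag{7}$$

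where $(\cdot)^+$ is the Moore-Penrose pseudoinverse. Suppose in addition that

$$\frac{\mu_1^w(m)}{1-(\mu_1^w(m-1)+\epsilon_{max})}<\alpha. \tag{8}$$

Then

$$\max_{i\notin\Gamma}\left\|(D_\Gamma W_\Gamma)^+g_i\,w_i\right\|_1<\alpha, \tag{9}$$

Weighted-*Weak*($\alpha$) MP and OMP select only indices in $\Gamma$, and the latter returns $\mathbf{b}$ after at most $|\Gamma|$ steps.

In the notation (3), the two hypotheses read $\mu<\delta$ and $\mu<\alpha\delta$. In particular, $\delta>0$.

*Proof:* Let $u=\sum_{\gamma\in\Gamma}s_\gamma a_\gamma$ with all $|s_\gamma|\le1$. Expanding the scalar products and using (2) and $\langle a_\gamma,a_\gamma\rangle\ge1-\epsilon_{max}$ gives

$$|\langle u,a_i\rangle|\le\mu\quad\text{if } i\notin\Gamma,\qquad\qquad s_\gamma\langle u,a_\gamma\rangle\ge\delta\quad\text{if } |s_\gamma|=1. \tag{10}$$

We make three choices of the coefficients $s_\gamma$.

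*1) WBP.* Let $\mathbf{b}'\ne\mathbf{b}$ also represent $f$, and put $\mathbf{z}=W^{-1}(\mathbf{b}'-\mathbf{b})$, so that $\sum_i z_ia_i=0$. With $s_\gamma=\operatorname{sign}(z_\gamma)$, Eq. (10) gives

$$\delta\|\mathbf{z}_\Gamma\|_1\le\sum_{\gamma\in\Gamma}z_\gamma\langle u,a_\gamma\rangle=-\sum_{i\notin\Gamma}z_i\langle u,a_i\rangle\le\mu\|\mathbf{z}_{\overline{\Gamma}}\|_1 .$$

As $\mathbf{z}\neq0$ and $0\le\mu<\delta$, this forces $\|\mathbf{z}_\Gamma\|_1<\|\mathbf{z}_{\overline{\Gamma}}\|_1$. Hence $\mathbf{b}'$ is not supported in $\Gamma$, and

$$\|W^{-1}\mathbf{b}'\|_1\ge\|W^{-1}\mathbf{b}\|_1-\|\mathbf{z}_\Gamma\|_1+\|\mathbf{z}_{\overline{\Gamma}}\|_1>\|W^{-1}\mathbf{b}\|_1 .$$

*2) ERC.* Let $i\notin\Gamma$ and $\mathbf{c}=(D_\Gamma W_\Gamma)^+a_i$, so that $\sum_\gamma c_\gamma a_\gamma$ is the orthogonal projection of $a_i$ on $V$. Take $s_\gamma=\operatorname{sign}(c_\gamma)$. Since $u\in V$,

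$$\delta\|\mathbf{c}\|_1\le\sum_{\gamma\in\Gamma}c_\gamma\langle u,a_\gamma\rangle=\langle u,a_i\rangle\le\mu .$$

Thus (6) implies (7), and (8) implies (9).

*3) Greedy algorithms.* A nonzero residual $r_k\in V$ can be written as $tu$, with $t>0$ and $\max_\gamma|s_\gamma|=1$. By (10), some index in $\Gamma$ scores at least $t\delta$, while every index outside $\Gamma$ scores at most $t\mu<\alpha t\delta$. Starting from $r_0=f$, it follows by induction that every selected index lies in $\Gamma$ and every residual lies in $V$.

In OMP, previously selected indices score zero and cannot be selected again. The residual therefore vanishes within $|\Gamma|$ steps. The resulting representation is supported in $\Gamma$, so it equals $\mathbf{b}$ by part 1. ■

In [1], $\Gamma$ is by convention the support of the sparsest representation of $f$, which is therefore the one recovered. The proof above holds with or without this convention.

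The three substitutions also work for a test vector built from the unweighted atoms. This gives a condition that is unchanged when all weights are multiplied by the same factor.

***Corollary** 1:* Define

$$\mu_\Gamma\triangleq\max_{i\notin\Gamma}\ w_i\sum_{\gamma\in\Gamma}|\langle g_\gamma,g_i\rangle|,\qquad \delta_\Gamma\triangleq\min_{\gamma\in\Gamma}\ w_\gamma\Big(1-\sum_{\lambda\in\Gamma\setminus\{\gamma\}}|\langle g_\lambda,g_\gamma\rangle|\Big).$$

Theorem 1 remains true when (6) and (8) are replaced by $\mu_\Gamma<\delta_\Gamma$ and $\mu_\Gamma<\alpha\delta_\Gamma$. The original hypotheses imply these.

*Proof:* The vector $u=\sum_{\gamma\in\Gamma}s_\gamma g_\gamma$ satisfies (10) with $\mu_\Gamma,\delta_\Gamma$ in place of $\mu,\delta$, and parts 1 to 3 apply verbatim. For the last claim, let $w_*=\min_{\gamma\in\Gamma}w_\gamma$, so that $w_*^2=1-\epsilon_{max}$. Termwise comparison with (2) gives $w_*\mu_\Gamma\le\mu$ and $w_*\delta_\Gamma\ge\delta$. ■

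For $W=I$, this is the condition of *Dossal and Mallat* and of *Gribonval and Nielsen*, as stated in [12, Proposition 2.2 and Remark 2.4]. It is called the "Neumann ERC" there, after the series used in its proof.

### *B. A Toy Example in $\mathbb{R}^5$*

The dictionary of [1, Sec. IV-B.2] consists of the canonical basis $g_j=e_j$ for $1\le j\le5$, the atoms $g_{5+j}=(e_j+e_{j+1})/\sqrt2$ for $1\le j\le4$, and $g_{10}=(e_2+e_4)/\sqrt2$. The signal is

$$f=3g_3+\sqrt2\,g_{10}=g_3+\sqrt2\,g_7+\sqrt2\,g_8. \tag{11}$$

Give weight $\rho$ to the indices in $\Gamma=\{3,10\}$ and weight $v$ to all others. The two correct atoms are orthogonal, so $\delta_\Gamma=\rho$. The maximum defining $\mu_\Gamma$ is attained at $g_7$ and $g_8$, and equals $v(1+\sqrt2)/2$. Corollary 1 therefore guarantees recovery by WBP when

$$v<\frac{2\rho}{1+\sqrt2}.$$

This is the range found by direct inspection in [1], where it is noted that (6) covers only part of it. The range is exact: outside it, the second representation in (11) has weighted norm $1/\rho+2\sqrt2/v$, which is at most the weighted norm $(3+\sqrt2)/\rho$ of the first.

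## V. Rate of Convergence of the Weighted Greedy Algorithms

The decay of the residual is proved in [1], following [3], through Geršgorin's theorem and a singular value decomposition. Estimate (10) replaces both. The only other ingredient is the first inequality in (13), a standard step from *DeVore and Temlyakov* [13] that is also used in [1].

***Theorem** 2: ([1, Theorem 5])* If $\mu<\alpha\delta$, the residuals of Weighted-*Weak*($\alpha$) MP and OMP satisfy

$$\|r_k\|^2\le\|f\|^2\left(1-\alpha^2\,\frac{1-\mu_1^w(m-1)-\epsilon_{max}}{m}\right)^{k}. \tag{12}$$

*Proof:* Write a nonzero residual as $r_k=tu$, as in part 3 of the proof of Theorem 1. Let $M=\max_{\gamma\in\Gamma}|\langle u,a_\gamma\rangle|$. By (10), $M\ge\delta$, and so

$$\|u\|^2=\sum_{\gamma\in\Gamma}s_\gamma\langle u,a_\gamma\rangle\le mM\le\frac{mM^2}{\delta}. \tag{13}$$

Since $w_{i_k}\le1$, rule (4) gives $|\langle r_k,g_{i_k}\rangle|\ge\alpha tM$. Therefore

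$$\|r_{k+1}\|^2\le\|r_k\|^2-|\langle r_k,g_{i_k}\rangle|^2\le\|r_k\|^2\left(1-\frac{\alpha^2\delta}{m}\right).$$

The first inequality is an equality for MP. It holds for OMP because the orthogonal projection leaves a residual no larger than one MP update would. Iterating proves (12). ■

## VI. Conclusions

Under the Weighted Babel condition, a signed sum of the correct atoms correlates more strongly with each of its own terms than with any wrong atom, all atoms being weighted. This gives both the optimality of the representation for WBP and the ERC. The same estimate, applied to a normalized residual, gives correct greedy selection and the exponential rate. A single coherence computation thus proves Theorems 4 and 5 of [1] in full.

## References

[1] O. Divorra Escoda, L. Granai, and P. Vandergheynst, "On the use of *a priori* information for sparse signal representations," ITS, EPFL, Lausanne, Tech. Rep. 18.2004, 2004.

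[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[3] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inform. Theory*, vol. 52, no. 1, pp. 255–261, 2006.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[5] J. Lu, "A first course in sparse optimization," arXiv:2601.06173, 2026.

[6] J. Wang and B. Shim, "A simple proof of the mutual incoherence condition for orthogonal matching pursuit," arXiv:1105.4408, 2011.

[7] J. M. Varah, "A lower bound for the smallest singular value of a matrix," *Linear Algebra Appl.*, vol. 11, pp. 3–5, 1975.

[8] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

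[9] M. D. Plumbley, "Polar polytopes and recovery of sparse representations," arXiv:cs/0510032, 2005.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory*, vol. 57, no. 3, pp. 1548–1566, 2011.

[11] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," arXiv:1011.3854, 2010.

[12] L. Denis, D. A. Lorenz, and D. Trede, "Greedy solution of ill-posed problems: Error bounds and exact inversion," arXiv:0904.0154, 2009.

[13] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.
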